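# General agents need not contain tractable world models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent be competent at every goal in a world that it cannot model? Richens et al. (2025) proved that the policy of a general agent determines the transition function of its environment, and concluded that there is no model-free route to general agents. We show that in large environments this conclusion holds for information but fails for computation. We construct fully observed, communicating environments in which one polynomial-time agent is near-optimal for all temporal goals with deadlines. Yet, unless the polynomial hierarchy collapses, every polynomial-size simulator, likelihood model or latent-variable model gives almost no probability to some event that is certain to occur at the next step. When the environment does have a small simulator, recovering one from the agent's weights can be infeasible if and only if one-way functions exist. We also give an extraction algorithm that is polynomial in the number of state variables, for agents that remain competent on goals without deadlines.

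## 1 Introduction

Model-based agents learn one predictor of their environment and reuse it for every task (Ha & Schmidhuber, 2018; Hafner et al., 2023). The opposing view, associated with Brooks (1991), is that the world is too complicated to model and that competent behaviour may be much cheaper than prediction. The disagreement is about cost.

Richens et al. (2025) gave a formal argument for the first view. An agent with bounded regret on multi-step goals can be made to bet on any transition, and its bets reveal the transition probability. They drew two consequences: training a general agent is at least as hard as learning a world model, and a model can be extracted from any capable agent and used to audit it.

Their theorem treats the agent as an oracle and the model as a table. An environment with $d$ binary state variables can have $2^d$ states. In that regime a model is useful only if it is a small program, and an agent exists only if it is a small program. Both consequences therefore depend on a further question: does a small general agent imply a small world model? Under standard complexity assumptions, we show that it does not.

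> *There are environments in which an efficient agent is near-optimal for every goal with a deadline, while planning in any tractable world model leads to almost certain failure on some goal of depth two.*

The agent is not concealing a model, because no suitable model exists. It can forecast every event that a goal mentions, to any inverse-polynomial accuracy, but these forecasts cannot be assembled into one tractable distribution over next states.

We then locate the boundary of this phenomenon. For environments with a small simulator, extraction can be hard exactly when one-way functions exist (Theorem 2). Simulators can fail even on events involving a constant number of variables (Theorem 3). Extraction becomes efficient if the agent is also competent on goals that take exponentially long to complete (Theorem 4). Section 4 discusses the consequences and Section 5 covers related work.

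## 2 Setup

### 2.1 Notation

Objects are indexed by a size parameter $\lambda$. "Polynomial" means polynomial in $\lambda$ unless stated otherwise, and "negligible" means $\lambda^{-\omega(1)}$. We write $[k]=\{1,\dots,k\}$. A literal is a binary variable or its negation. A DNF is a disjunction of conjunctions of literals (its terms), and a CNF is a conjunction of disjunctions of literals (its clauses).

### 2.2 Environment

**Definition 1 (Environment).** An environment is a controlled Markov process (cMP) with states $S\subseteq\{0,1\}^d$, actions $A$ and transition function $P(s'\mid s,a)$. It is *communicating* if every state can be reached from every other with positive probability.

We consider families $E_\lambda$ in which $d$ is polynomial and $A$ is a fixed set with $|A|\ge2$. The agent observes the whole state.

### 2.3 Goals

An efficient agent has to read its goal, so goals need a description. We use automata with propositional guards, as in work on reward machines (Toro Icarte et al., 2018).

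**Definition 2 (Goal).** A goal $\psi$ consists of

- a finite set of modes, with an initial mode $q_0$ and a subset of accepting modes;
- a deadline $T$;
- for each mode and action, an ordered list of rules "if this conjunction of literals holds in the current state, go to mode $q'$", where the last conjunction is empty.

The first applicable rule defines the update $q_{t+1}=\sigma(q_t,s_t,a_t)$. A trajectory $\tau$ satisfies the goal, written $\tau\models\psi$, if $q_T$ is accepting. The *size* $m$ of the goal is its total number of rules.

A goal may read every state variable at every step. Since any set of states is defined by a DNF, every composite goal of Richens et al. has this form once it is given a deadline. A sequence of $n$ conjunctive sub-goals needs $O(n^2)$ rules, as do the counting goals in their proof.

**Example (a bet).** For a set of states $G$ and actions $a\neq b$, let
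$$\psi_G=\langle[A=a],\bigcirc[S\in G]\rangle\ \vee\ \langle[A=b],\bigcirc[S\notin G]\rangle ,$$
where $\bigcirc$ means "at the next step". The first action is a bet on whether the next state lies in $G$. This goal has depth two and deadline two. If $G$ is defined by a CNF, its size is linear in the number of clauses.

### 2.4 Agents

**Definition 3 (Efficient general agent).** An efficient general agent for $E_\lambda$ is a randomised algorithm $\pi$ that maps a goal $\psi$, an accuracy $\epsilon\in(0,1)$ and a history to an action, in time $\mathrm{poly}(\lambda,m,T,1/\epsilon)$. For every initial state $s_0$, and all $\psi,\epsilon$ with $mT/\epsilon\le2^\lambda$, it satisfies
$$P(\tau\models\psi\mid\pi,s_0)\ \ge\ \max_{\pi'}P(\tau\models\psi\mid\pi',s_0)-\epsilon .$$

The maximum ranges over all policies, with no computational restriction. We call the shortfall the *regret*. Regret $\epsilon$ gives the multiplicative failure rate $\delta$ of Richens et al. on every goal that can be achieved with probability at least $\epsilon/\delta$.

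### 2.5 World models

An impossibility result is stronger when its notion of model is broad.

**Definition 4 (Tractable world model).** A world model is a circuit that computes, in binary, numbers $M(s,a,s',h)\ge0$ with $\sum_{s',h}M(s,a,s',h)=1$ for every $s\in S$ and $a\in A$. Here $s'\in\{0,1\}^d$ and $h$ is a latent bit string. It predicts
$$M(s'\mid s,a)=\sum_h M(s,a,s',h).$$
A family of models is *tractable* if the circuits have polynomial size.

Without $h$, this is a program for the approximate transition probabilities of Richens et al. A *simulator* is a circuit that samples $s'$, and it is the special case in which $h$ lists the random bits. Autoregressive, variational and diffusion models are covered at finite precision. So is the first step of a recurrent model initialised at $s$.

An entrywise error bound says little when every successor has exponentially small probability. We use the following strong notion of failure.

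**Definition 5 (Blindness).** A model is *$\eta$-blind* at $s$ if some set $G$, defined by a CNF with at most eight literals per clause, satisfies
$$P(G\mid s,a)=1\quad\text{and}\quad M(G\mid s,a)\le\eta\qquad\text{for all }a\in A.$$

Such a model has total variation error at least $1-\eta$ at $s$. It is also useless for planning. A policy for $\psi_G$ that opens with $b$ with probability $\beta$ succeeds with probability at most $\beta+\eta$ in the model, and at most $1-\beta$ in the environment. Hence every policy satisfies
$$P(\tau\models\psi_G\mid\pi,s)+M(\tau\models\psi_G\mid\pi,s)\le1+\eta. \tag{1}$$
The optimum is $1$ in the environment and at least $1-\eta$ in the model. A plan that is $\epsilon$-optimal in the model therefore succeeds in the environment with probability at most $\epsilon+2\eta$.

## 3 Results

Our main result separates general agents from world models.

**Theorem 1.** *Let $B$ be any finite communicating cMP with rational transition probabilities and at least two actions. There is a family of communicating environments $E_\lambda$, each with $B$ as one component of its state, such that:*

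*(a) the family has an efficient general agent;*

*(b) unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, every tractable family of world models is $(1/\lambda)$-blind at some state of $E_\lambda$, for infinitely many $\lambda$.*

Proof in Appendix A.

The inclusion in (b) would collapse the polynomial hierarchy (Yap, 1983). Part (a) is unconditional, and it holds even without the restriction $mT/\epsilon\le2^\lambda$. For any polynomial bound on $m$, $T$ and $1/\epsilon$, the agent can be taken to be a deterministic circuit of polynomial size. The model in (b) may be larger than that circuit by any polynomial factor. It may also be told the goal, because the set $G$ is efficiently computable from the state.

**How the agent works.** Each state poses a hard search problem, and the next state contains a randomised certificate of a solution. The certificate has $k$ blocks. Any $k-1$ of them can be sampled without knowing a solution, whereas all $k$ together reveal one.

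A goal can inspect all $k$ blocks, so the agent cannot simply ignore one. Instead it evaluates the goal's conditions with different sets of blocks erased, and extrapolates to the case where none is erased. The main step of the proof shows that this extrapolation converges geometrically. It uses negative weights, so it produces accurate probabilities without producing samples.

**Learning and extraction.** The environments of Theorem 1 solve hard problems as they evolve, and the state at which a model is blind may be rare. We next consider environments that are themselves small programs, and states that are actually visited.

A *generator* is a randomised polynomial-time algorithm that outputs a simulator on $\{0,1\}^{d(\lambda)}$, which serves as the environment, together with a string of weights $\alpha$. One fixed algorithm, run with weights $\alpha$, must be an efficient general agent for that environment. An *extractor* is a randomised polynomial-time algorithm that receives $\alpha$, may sample the environment at any state–action pairs it chooses, and outputs a simulator.

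**Theorem 2.** *(a) If one-way functions exist, there is a generator such that for every extractor the following holds with some negligible $\eta$. For any policy, initial state and time $t\ge2$, with probability at least $1-\eta$ the extracted simulator is $\eta$-blind at the state $s_t$ of a fresh trajectory.*

*(b) If one-way functions do not exist, then for every generator and polynomial $p$ there is an extractor that, for infinitely many $\lambda$ and with probability at least $1-1/p(\lambda)$, outputs a simulator in which the given agent is also general. Such a simulator is not $(1/8)$-blind at any state.*

Proof in Appendix B.

In (a) the weights are a public verification key. If the environment writes this key into every successor state, a general agent can be learned from one transition. Learning a simulator remains infeasible with any polynomial amount of interaction.

**Simple events.** In Theorem 1 a simulator can be correct on all blocks but one. The next result shows that errors need not be so concentrated. It also allows goals to use arbitrary circuits, such as neural networks, on a bounded number of variables.

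**Theorem 3.** *Fix a polynomial $\kappa$. Consider goals in which each $\sigma(q,\cdot,\cdot)$ is an arbitrary circuit in the action and at most $\kappa(\lambda)$ state variables, with $m$ counting modes and gates. There is a family of communicating environments with an efficient general agent for these goals and with the following property.*

*Each state has a list of polynomially many events, each depending on $O(1)$ variables and certain to hold at the next step. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, every polynomial-size family of simulators has, for infinitely many $\lambda$, a state at which it gives these events mean probability at most $1/100$ under every action.*

Proof in Appendix C.

**When extraction does scale.** Let $\Gamma$ be the largest number of successors of a state–action pair. Let $D$ be the diameter, which is the largest expected travel time between two states under the best policy for that journey.

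**Theorem 4.** *Consider any communicating environment, $\epsilon\in(0,1)$ and $\delta\in[0,1)$. Let $n$ be the least power of two with $n\ge16d^2/((1-\delta)\epsilon^2)$, and let*
$$T\ge\frac{16\,n\,\Gamma(D+1)}{(1-\delta)\epsilon}.$$
*Suppose a deterministic agent has regret at most $\delta$, from some fixed initial state, on all goals of size $O(n^2)$ and deadline $T$. Then its first actions define a model with total variation error at most $\epsilon$ at every state–action pair. Sampling a successor or evaluating its probability takes $d(n+1)$ queries to the agent and $\mathrm{poly}(d,n,\log T)$ further time. The same holds for goals with no deadline, in time $\mathrm{poly}(d,n)$.*

Proof in Appendix D.

The number of queries is polynomial in $d$, although there may be $2^d$ states. A small deterministic agent therefore yields a tractable model if $\Gamma D$ is polynomial, or if the agent needs no deadlines. In particular, under the assumption of Theorem 1(b), the deterministic agent of Theorem 1(a) cannot be made both polynomial in size and free of deadlines.

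## 4 Discussion

**A shortcut to general agents.** None of these results contradicts the identifiability theorem of Richens et al. Our agent's policy does determine the environment, given sufficiently large goals and unlimited computation. What fails is the inference about difficulty. If one-way functions exist, learning a general agent can be easy when learning a simulator is infeasible. The difficulty of modelling a domain therefore does not by itself limit how capable agents in that domain can be.

**Safety.** Suppose plans are checked by rollouts in a model extracted from the agent, and let the set $G$ in Definition 5 represent a hazard. By Theorem 2, the check can report a negligible risk for an outcome that is certain, even though the auditor has the weights and the agent always pursues its stated goal. The agent itself bets correctly on that outcome. Querying an agent about one event can thus be feasible when extracting a simulator is not.

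**Subjective world models.** It is natural to explain a competent agent as planning in some internal model, possibly an inaccurate one. By (1), our agent is not near-optimal for all goals in any tractable model. Its behaviour is nearly optimal for the true environment, but no tractable set of beliefs about the next state rationalises it.

**Limitations.** The lower bounds rest on complexity assumptions, and Theorem 2 shows that its assumption is necessary. The environments are artificial, and their hard component is not influenced by the agent's actions. We make no claim about how often the separation occurs in practice. Our regret is additive, so an efficient agent need not be competent at goals with negligible optimal success probability. We do not treat goals given by arbitrary circuits on all state variables at once. Finally, Definition 4 excludes unnormalised descriptions of the dynamics and partial models that omit variables. The agent has both.

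## 5 Related work

**World models from policies.** The theorem of Richens et al. (2025) has been extended to stochastic agents and partial observability (Cifuentes, 2026; Goyal & Yadav, 2026), to average regret (Nayebi, 2026), and to agents that are competent on only part of the environment (Khetarpal et al., 2026; Lu et al., 2026). Letcher et al. (2026) recover dynamics from value functions. These results concern what an agent determines, and how accurately. To our knowledge, none separates the size of a general agent from the size of a model. Theorem 4 applies the counting bets of Richens et al. to conditional probabilities of single bits, followed by the bitwise sampling of Jerrum et al. (1986).

**Representation complexity.** Dong et al. (2020), Zhu et al. (2024) and Feng & Zhong (2024) exhibit environments whose models are simpler than their optimal policies or value functions. The reverse is easy to arrange for a single reward, which can ignore the complicated part of the state. As the class of tasks grows, fewer models remain equivalent for planning (Grimm et al., 2020). Theorem 1 gives the reverse separation when goals can refer to the entire state.

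**Statistics versus samples.** Kearns et al. (1994) distinguish evaluating a distribution from generating it, and Lin et al. (2021) compare the power of autoregressive, energy-based and latent-variable models. The closest precedent for our results is the hardness of private synthetic data (Dwork et al., 2009; Ullman & Vadhan, 2011). There, signatures and probabilistically checkable proofs prevent the generation of private records that match simple statistics. De et al. (2012) use signatures to show that samplers are hard to learn. Theorems 2(a) and 3 borrow these ideas. The additional difficulty in Theorems 1 and 2 is that the agent must estimate the probability of every DNF, at a new state, without any sample of the successor. Draguns et al. (2026) study capabilities hidden cryptographically in network weights, whereas our agent's weights hold no secret.

**Techniques.** Lemma 1 adapts computation on secret shares (Goldreich et al., 1987; Ishai et al., 2003) in the manner of Ishai et al. (2007). Lemmas 2 and 3 are in the spirit of coefficient bounds for DNFs (Mansour, 1995) and approximate inclusion–exclusion (Linial & Nisan, 1990). The planner uses the random grids of Rust (1997). The collapse argument follows the pattern of Hemaspaandra et al. (1996), Fortnow & Santhanam (2011) and Drucker (2015). Theorem 3 is a short application of the zero-knowledge PCP theorem of Gur et al. (2025).

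## 6 Conclusion

A general agent determines its environment, but it can be far cheaper than any model of that environment. Competence on goals with feasible deadlines can be achieved by forecasting events one at a time, and such forecasts need not combine into a tractable model. A model can be recovered efficiently once the agent's competence extends to goals long enough to revisit a state and sample its rare successors. It remains to identify structural conditions, met by natural environments, under which competence on short goals is enough.

## A Proof of Theorem 1

### A.1 Overview

We define a class of environments (A.2) and the certificates they emit (A.3). We show how to forecast any DNF of a certificate (A.4) and how to plan with such forecasts (A.5). In A.6 we choose the search problem, and show that a model that is nowhere blind would give short proofs of unsatisfiability.

### A.2 Environments

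Let $B$ have state set $Z$. Let $\mu$ be a distribution on instances that can be sampled in polynomial time, with support $Y$. For each $y\in Y$ let $\mathcal D_y$ be a distribution on strings of a fixed polynomial length, and let $X$ be the union of their supports. The environment $E(B,\mu,\mathcal D)$ has states $(z,y,x)\in Z\times Y\times X$. Under action $a$, the components of the next state are drawn independently as
$$z'\sim B(\cdot\mid z,a),\qquad y'\sim\mu,\qquad x'\sim\mathcal D_y .$$

This environment is communicating. To reach $(z',y',x')$, follow a path of length at least two to $z'$ in $B$. With positive probability the penultimate state has an instance $y$ with $x'$ in the support of $\mathcal D_y$, and the last step draws $y'$ and $x'$.

### A.3 Certificates

**Lemma 1.** *Let $R(y,w)$ be a circuit and $k\ge2$. There are a randomised encoding $\mathrm{Enc}(y,w)$ whose coordinates are partitioned into $k$ fixed blocks, a decoder $\mathrm{Dec}$, and CNFs $\Phi_y$ with at most eight literals per clause, all computable in time $\mathrm{poly}(|R|,k)$. Whenever $\Phi_y(x)=1$, we have $R(y,\mathrm{Dec}(x))=1$. Whenever $R(y,w)=1$, the string $x\sim\mathrm{Enc}(y,w)$ has the following properties.*

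1. *It always satisfies $\Phi_y$.*
2. *A conjunction with literals in $j$ different blocks holds with probability at most $2^{-j}$.*
3. *Given $y$ and any block, the other $k-1$ blocks can be sampled exactly in time $\mathrm{poly}(|R|,k)$, without $w$.*

*Proof.* Write $R$ with NAND gates, and let $v$ be the vector of all wire values. The statement that $v$ is an accepting computation on instance $y$ is a system of equations over $\mathbb F_2$. A gate with inputs $\alpha,\beta$ and output $\gamma$ gives $v^\alpha v^\beta+v^\gamma v^\gamma=1$. An instance wire or the output wire, with required value $c$, gives $v^\alpha v^\alpha=c$. So each equation $e$ has the form $L_e(v,v)=c_e$, where $L_e$ is bilinear with at most two monomials and $c_e$ is known from $y$.

The encoding has four steps.

- Choose $v_1,\dots,v_k$ uniformly subject to $\sum_iv_i=v$. Put $v_i$ in block $i$.
- For each $e$ and $(i,j)\in[k]^2$, choose a uniform bit $r_{eij}$ and set $r'_{eij}=r_{eij}+L_e(v_i,v_j)$. Put $r_{eij}$ in block $i$ and $r'_{eij}$ in block $j$.
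- For each $e$, list these $2k^2$ bits block by block. Store every partial sum of the list in the block of its last summand. By bilinearity, the final sum is $L_e(v,v)=c_e$.
- For each block $i$, choose a uniform mask bit $u_i$, add it to every bit of the block, and append $u_i$ to the block.

After removing masks, $\Phi_y$ checks the relations $r_{eij}+r'_{eij}=L_e(v_i,v_j)$, each step of the partial sums, and the final sums. Each check involves at most six stored bits and two masks, so it is a CNF on at most eight variables. If all checks pass, $\sum_iv_i$ satisfies every equation, and $\mathrm{Dec}$ reads a witness from it. Property 1 holds by construction.

For property 2, condition on all the unmasked bits. A literal in block $i$ then holds for exactly one value of $u_i$, and the masks are independent.

For property 3, omit block $l$. The shares $v_i$ with $i\ne l$ are independent and uniform. Pairs $(r_{eij},r'_{eij})$ with $i,j\neq l$ can be generated as above. If exactly one of $i,j$ equals $l$, only one bit of the pair lies outside block $l$. Given all the shares, that bit is uniform and independent of the other pairs. A partial sum stored before block $l$ is a sum of bits already sampled. A partial sum stored after block $l$ equals $c_e$ plus the later bits of the list, which have also been sampled. Finally, apply fresh masks. ∎

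### A.4 Forecasting

The following combinatorial bound controls the extrapolation error.

**Lemma 2.** *Let $\mathcal H$ be a family of subsets of $[k]$, each of size at most $\omega$, where $\omega\ge1$. Let $g(J)=1$ if $J\subseteq[k]$ meets every member of $\mathcal H$, and $g(J)=0$ otherwise. Put $\hat g(I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}g(J)$. Then*
$$\sum_{I\subseteq[k]}|\hat g(I)|\,(3\omega)^{-|I|}\le1 .$$

*Proof.* The numbers $\hat g(I)$ are the coefficients of $g$ as a multilinear polynomial in the indicators $\chi_i=\mathbf 1[i\in J]$. Let $\theta=1/(3\omega)$, and for any multilinear polynomial define $\|f\|=\sum_I|\hat f(I)|\theta^{|I|}$. This norm is multiplicative on polynomials in disjoint sets of variables.

We use induction on the number of members of $\mathcal H$. If there are none, then $g=1$. If one of them is empty, then $g=0$. Otherwise fix $H\in\mathcal H$ and split according to $U=J\cap H$:
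$$g=\sum_{\emptyset\ne U\subseteq H}\ \prod_{i\in U}\chi_i\prod_{i\in H\setminus U}(1-\chi_i)\cdot g_U .$$
Here $g_U$ is the corresponding function for the family $\{H'\setminus H:H'\in\mathcal H,\ H'\cap U=\emptyset\}$. This family has fewer members and involves no element of $H$. By induction $\|g_U\|\le1$, so
$$\|g\|\le\sum_{\emptyset\neq U\subseteq H}\theta^{|U|}(1+\theta)^{|H|-|U|}=(1+2\theta)^{|H|}-(1+\theta)^{|H|}\le e^{2/3}-1<1.\qquad∎$$

For a DNF $F$ and $J\subseteq[k]$, let $F_J$ be obtained by deleting every term that has a literal in a block of $J$. Then $F_\emptyset=F$, and $F_J$ does not read the blocks in $J$.

**Algorithm 1 (One estimate of the probability of $F$, at order $K$).**

1. Choose a uniformly random $I\subseteq[k]$ with $|I|=K$.
2. For each nonempty $J\subseteq I$, sample a certificate $x_J$ with one block of $J$ omitted.
3. Return $\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}F_J(x_J)$.

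**Lemma 3.** *Let $x$ have a distribution with properties 2 and 3 of Lemma 1. Let $F$ be a DNF with at most $r$ terms, and let $\xi\in(0,1)$. Put $K=\lceil\log_2(4/\xi)\rceil$ and $\omega=2K+\lceil\log_2r\rceil$. If $k\ge6\omega K$, then $\Pr[F(x)=1]$ can be estimated within $\xi$, with failure probability $\zeta$, in time $\mathrm{poly}(|R|,k,r,1/\xi,\log(1/\zeta))$.*

*Proof.* Define $c_x(I)=\sum_{J\subseteq I}(-1)^{|J|}F_J(x)$. By linearity, the output of Algorithm 1 has mean
$$\mathbb E\,F(x)-\mathbb E\,c_x(I),$$
where $x$ and $I$ are independent. We bound the second term.

Call $x$ *good* if every term that it satisfies meets at most $\omega$ blocks. By property 2, $x$ fails to be good with probability at most $r2^{-\omega}\le2^{-2K}$. Since $|c_x(I)|\le2^K$, such strings contribute at most $2^{-K}$.

For a good $x$, let $\mathcal H$ consist of the sets of blocks met by its satisfied terms. Then $F_J(x)=0$ exactly when $J$ meets every member of $\mathcal H$. Thus $F_J(x)=1-g(J)$, and $|c_x(I)|=|\hat g(I)|$ because $I\neq\emptyset$. Lemma 2 gives
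$$\mathbb E_I|c_x(I)|\le\frac{(3\omega)^K}{\binom kK}\le\Big(\frac{3\omega K}{k}\Big)^K\le2^{-K}.$$

The bias is therefore at most $2^{1-K}\le\xi/2$. One run uses fewer than $2^K\le8/\xi$ samples, and its output has absolute value at most $8/\xi$. By Hoeffding's inequality, the average of $O(\xi^{-4}\log(2/\zeta))$ runs is within $\xi/2$ of its mean with probability at least $1-\zeta$. ∎

### A.5 Planning

Fix a goal in $E(B,\mu,\mathcal D)$. A *forecast* for $(q,z',y',y)$ is an estimate of the distribution of the tuple of modes
$$\big(\sigma(q,(z',y',x'),a')\big)_{a'\in A},\qquad x'\sim\mathcal D_y .$$
This tuple takes at most $m^{|A|}$ values. The estimate need not be a probability vector.

**Lemma 4.** *Suppose that forecasts with $\ell_1$ error at most $\xi=\epsilon/(8T^2)$ can be computed, with failure probability $\zeta$, in time $\mathrm{poly}(\lambda,m,T,1/\epsilon,\log(1/\zeta))$. Then there is an agent with regret at most $\epsilon$ from every initial state that runs in time $\mathrm{poly}(\lambda,m,T,1/\epsilon)$.*

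*Proof.* For $1\le t\le T$, let $W_t(q,a,z,y)$ be the optimal success probability given that $q_t=q$, $a_{t-1}=a$ and $s_{t-1}=(z,y,x)$. It does not depend on $x$. We have $W_T=\mathbf 1[q\text{ is accepting}]$, and for $t<T$,
$$W_t(q,a,z,y)=\mathbb E_{y'\sim\mu}\ \mathbb E_{z'\sim B(\cdot\mid z,a)}\ \mathbb E_{x'\sim\mathcal D_y}\ \max_{a'}W_{t+1}\big(\sigma(q,(z',y',x'),a'),a',z',y'\big). \tag{2}$$
At time $t$, in mode $q$ and state $s=(z,y,x)$, the optimal value of action $a$ is $W_{t+1}(\sigma(q,s,a),a,z,y)$.

To choose an action, the agent sets $y_0=y$ and draws $y_1,\dots,y_\ell$ independently from $\mu$. It evaluates (2) backwards on the instances $y_0,\dots,y_\ell$. It replaces the expectation over $y'$ by the average over $y_1,\dots,y_\ell$, replaces the expectation over $x'$ by the forecast, and clips each result to $[0,1]$. It then takes an action with the largest estimated value.

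For fixed $(t,q,a,z,y)$, the expression inside $\mathbb E_{y'}$ in (2) is a fixed function of $y'$ with values in $[0,1]$. There are at most $Tm|A||Z||Y|$ such functions, and $\log|Y|$ is polynomial. By Hoeffding's inequality and a union bound, a polynomial $\ell$ makes all their sample averages accurate to within $\xi$. We choose $\ell$ and $\zeta$ so that this holds, and all forecasts used are accurate, with probability at least $1-\epsilon/(2T)$.

On this event, let $e_t$ be the largest error among the computed values $\hat W_t$. Write $p$ for the true distribution of the tuple and $\hat p$ for its forecast. Write $V$ and $\hat V$ for the true and estimated maxima in (2), as functions of the tuple. Since $0\le\hat V\le1$,
$$\Big|\sum\hat p\hat V-\sum pV\Big|\le\|\hat p-p\|_1+\max|\hat V-V|\le\xi+e_{t+1}.$$
Adding the sampling error gives $e_t\le e_{t+1}+2\xi$, so $e_t\le2T\xi=\epsilon/(4T)$.

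The chosen action is then within $\epsilon/(2T)$ of optimal. Including the failure event, its expected loss is at most $\epsilon/T$. The regret is the sum of these expected losses over the $T$ steps. ∎

### A.6 Proof of Theorem 1

**The environment.** Let $N$ be a power of two with $2|A|\lambda\le N<4|A|\lambda$. A *formula* is a set of three-literal clauses on $\lambda$ variables. Let $Y$ consist of the tuples $y=(\varphi_1,\dots,\varphi_N)$ in which at least one formula is satisfiable. The circuit $R(y,w)$ checks that $w$ consists of an index $i$ and a satisfying assignment of $\varphi_i$.

To sample $\mu$, choose an index $i$ and an assignment uniformly. Let $\varphi_i$ be a uniformly random set of clauses satisfied by that assignment, and let the other formulas be uniformly random. The support is exactly $Y$.

Let $\mathcal D_y$ be the distribution of $\mathrm{Enc}(y,w_y)$, where $w_y$ is the lexicographically first witness and
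$$k=18(|A|\lambda+6)^2 .$$
Set $E_\lambda=E(B,\mu,\mathcal D)$.

**Part (a).** By Lemma 4 it suffices to compute forecasts. Fix $(q,z',y',y)$. Form all tuples consisting of one rule from each action's list in mode $q$. Order the tuples lexicographically, and guard each by the conjunction of its rules' guards. The first applicable tuple consists of the first applicable rule for each action. There are at most $r=m^{|A|}$ tuples.

After substituting $z'$ and $y'$, the event that one of the first $j$ tuples applies is a DNF in $x'$ with at most $r$ terms. Estimate each of these probabilities within $\xi'=\epsilon/(16T^2r)$. Consecutive differences give the distribution of the first applicable tuple with $\ell_1$ error at most $2r\xi'=\epsilon/(8T^2)$. This gives the required forecast.

It remains to check the hypothesis of Lemma 3. Since $|A|\ge2$ and $mT/\epsilon\le2^\lambda$,
$$4/\xi'\le64\,(mT/\epsilon)^{|A|}\le2^{|A|\lambda+6}.$$
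Hence $K\le|A|\lambda+6$ and $\omega\le3(|A|\lambda+6)$, so $6\omega K\le k$. This proves (a).

We also justify the two remarks after the theorem. If $mT/\epsilon>2^\lambda$, the agent has time to find $w_y$ by exhaustive search, and can forecast by sampling $\mathcal D_y$ directly. If $m,T,1/\epsilon$ are bounded by a polynomial, each decision depends on an input $(\psi,t,q,s)$ of polynomial length. The failure probability in Lemma 4 can be made exponentially small at polynomial cost. One fixed random string then works for all these inputs, which gives a deterministic circuit.

**Part (b).** We use the following consequence of the set lower bound protocol (Goldwasser & Sipser, 1986) and the simulation of Arthur–Merlin protocols by nondeterministic circuits (Babai & Moran, 1988).

> There are polynomial-size nondeterministic circuits that, given a circuit $C$, an integer $\theta\ge1$ and an integer $p$ in unary, accept if $C$ has at least $\theta$ satisfying inputs, and reject if it has at most $(1-1/p)\theta$.

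Let $G_y$ be the set of strings $(z',y',x')$ with $\Phi_y(x')=1$. It has probability one after any state whose instance is $y$. Suppose that a tractable family $M$ is nowhere $(1/\lambda)$-blind, for all sufficiently large $\lambda$. Fix $z^\circ\in Z$ and $x^\circ\in X$, put $s_y=(z^\circ,y,x^\circ)$, and define
$$\nu(y,i)=\frac1{|A|}\sum_{a}M\big(\{s'\in G_y:\mathrm{Dec}(x')\text{ has index }i\}\ \big|\ s_y,a\big).$$
By Lemma 1, $\nu(y,i)=0$ when $\varphi_i$ is unsatisfiable. For every $y\in Y$, some action gives $G_y$ mass greater than $1/\lambda$. Together with normalisation, this gives
$$\frac2N\le\sum_i\nu(y,i)\le1. \tag{3}$$

The idea is that satisfiable formulas compete for the model's probability mass. A large mass on one formula is then evidence that another is unsatisfiable.

A *context* $c$ consists of distinct positions $i,l\in[N]$ and a formula at every position other than $l$, with $\varphi_i$ satisfiable. Placing any formula $\varphi$ at position $l$ gives some $y\in Y$. Write $V_c(\varphi)=\nu(y,i)\in[0,1]$.

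*Step 1. For any distribution $\rho_0$ on unsatisfiable formulas and any distribution $\rho_1$ on satisfiable formulas, some context has $\mathbb E_{\rho_0}V_c-\mathbb E_{\rho_1}V_c\ge1/N^2$.*

For $1\le j\le N$, choose a uniformly random $j$-element set $J\subseteq[N]$ and a uniformly random $i\in J$. Draw the formulas independently, from $\rho_1$ at positions in $J$ and from $\rho_0$ elsewhere. Let $f(j)=\mathbb E\,\nu(y,i)$. By (3), $f(1)\ge2/N$ and $f(N)\le1/N$. So $f(j)-f(j+1)\ge1/N^2$ for some $j<N$.

For this $j$, also choose $l$ uniformly outside $J$. The positions $i,l$ and the formulas away from $l$ form a random context. Filling position $l$ from $\rho_0$ gives the expectation $f(j)$. Filling it from $\rho_1$ gives $f(j+1)$, because by symmetry $(J\cup\{l\},i)$ is a uniform $(j+1)$-set with a uniform element. Some context attains at least the average difference.

*Step 2. One short list of contexts separates all formulas.*

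Consider the finite zero-sum game in which one player chooses a context $c$, and the other chooses an unsatisfiable $\varphi$ and a satisfiable $\varphi'$. The payoff is $V_c(\varphi)-V_c(\varphi')$. A mixed strategy of the second player matters only through its two marginals. By Step 1 and the minimax theorem, some distribution on contexts has expected payoff at least $1/N^2$ against every pair.

There are $2^{O(\lambda^3)}$ formulas. By Hoeffding's inequality, there is a list of polynomially many contexts whose average $\bar V(\varphi)$ is within $1/(4N^2)$ of $\mathbb E_cV_c(\varphi)$ for every formula. Therefore
$$\min_{\varphi\text{ unsatisfiable}}\bar V(\varphi)\ \ge\ \max_{\varphi\text{ satisfiable}}\bar V(\varphi)+\frac1{2N^2}. \tag{4}$$

*Step 3. A large value of $\bar V$ has a short proof.*

Let the list have length $L$, let $M$ output multiples of $2^{-b}$, and put $\Lambda=L|A|2^b$. Then $\Lambda\bar V(\varphi)$ counts the tuples $(c,a,s',h,j)$ such that

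- $c$ is an entry of the list, which together with $\varphi$ determines $y$ and $i$;
- $s'\in G_y$ and $\mathrm{Dec}(x')$ has index $i$;
- $j$ is an integer with $1\le j\le2^bM(s_y,a,s',h)$.

A polynomial-size circuit recognises these tuples. Let $\theta$ be the smallest count over unsatisfiable formulas. By (4), $1\le\theta\le\Lambda$, and every satisfiable formula has count at most
$$\theta-\frac{\Lambda}{2N^2}\le\Big(1-\frac1{2N^2}\Big)\theta .$$
The quoted result, with $p=2N^2$, gives polynomial-size nondeterministic circuits for unsatisfiability. Hence $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. ∎

## B Proof of Theorem 2

**Part (a).** One-way functions imply a stateless signature scheme in which honest signatures always verify, and no polynomial-time adversary with a signing oracle can sign a new message except with negligible probability (Rompel, 1990; Goldreich, 2004, Section 6.4).

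The generator draws a key pair. Let $B$ have $Z=A=\{0,1\}$ and $z'=a$. Let $\mu$ be uniform on $\{0,1\}^\lambda$, and let $R(y,w)$ verify that $w$ is a signature on $y$. Pad $R$ so that its size depends only on $\lambda$. To sample $\mathcal D_y$, sign $y$ and apply $\mathrm{Enc}$, with $k$ as in A.6. The transition rule of A.2 is defined on all strings $(z,y,x)$, and is computed by a polynomial-size circuit containing the signing key.

The weights are the verification key. Properties 1–3 of Lemma 1 are preserved when the witness is random, and the agent of A.6 needs only $B$, $\mu$ and $R$. It is therefore an efficient general agent.

Given an extractor, we build a forger. It runs the extractor, answering each transition query with one signing query, and obtains a simulator $M$. It then draws $y^-$ and $y$ uniformly, obtains $x\sim\mathcal D_{y^-}$ with one more signing query, and draws $z$ and $a$ uniformly. It samples $s'$ from $M$ at $((z,y,x),a)$ and outputs $(y,\mathrm{Dec}(x'))$.

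The message $y$ has been queried with only negligible probability, and the signature is valid whenever $s'\in G_y$. Hence
$$\mathbb E\sum_{z,a}M\big(G_y\mid(z,y,x),a\big)\le\eta^2$$
for some negligible $\eta$. By Markov's inequality, with probability at least $1-\eta$ the simulator is $\eta$-blind at $(z,y,x)$ for both values of $z$. At every time $t\ge2$, under every policy and from every initial state, the pair $(y,x)$ has exactly the distribution used by the forger.

**Part (b).** Consider the polynomial-time function that maps the generator's random bits to $(1^\lambda,\alpha)$. If one-way functions do not exist, neither do weak one-way functions (Yao, 1982). So some polynomial-time algorithm finds a preimage with probability at least $1-1/p(\lambda)$, for infinitely many $\lambda$.

The extractor reruns the generator on this preimage and outputs the resulting simulator $M$. That run produces the same weights, so the same agent is general in $M$. Suppose $M$ were $(1/8)$-blind at some state, with set $G$. The goal $\psi_G$ has polynomial size, so Definition 3 applies to it for large $\lambda$. With $\epsilon=1/8$, the agent would succeed with probability at least $7/8$ in the environment and at least $3/4$ in $M$. This contradicts (1). ∎

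## C Proof of Theorem 3

We use the zero-knowledge PCP theorem (Gur et al., 2025, Theorem 2, with the black-box simulator of their Definition 2.11).

> For every polynomial $\kappa$, 3SAT has randomised binary proofs of polynomial length and an efficient non-adaptive verifier that uses $O(\log\lambda)$ random bits and reads $O(1)$ bits. Honest proofs are always accepted. For an unsatisfiable formula, every string is accepted with probability at most $1/2$. Given a satisfiable formula and any $\kappa(\lambda)$ positions, those bits of an honest proof can be sampled exactly in polynomial time, without a witness.

Let $Y$ be the satisfiable formulas, and let $\mu$ plant an assignment as in A.6. Let $\mathcal D_y$ be the distribution of honest proofs for the first witness of $y$. Consider $E(B,\mu,\mathcal D)$ for any $B$ as in Theorem 1.

In each mode, the tuple of next modes depends on at most $\kappa(\lambda)$ bits of $x'$. It can therefore be sampled exactly, and empirical frequencies give forecasts. Lemma 4 provides the agent.

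Repeat the verifier eight times, so that the soundness error is below $1/200$. Associate with a state $(z,y,x)$ one event for each setting of the verifier's random bits, namely that it accepts $x'$ as a proof for $y$. There are polynomially many such events. Each depends on $O(1)$ variables and is certain to hold at the next step.

Suppose that for all large $\lambda$, at every state, some action makes a polynomial-size simulator give these events mean probability above $1/100$. Given any formula $y$, run the simulator at $(z^\circ,y,x^\circ)$ under each action, with $z^\circ$ and $x^\circ$ fixed as before. Accept if some output satisfies more than a $1/200$ fraction of the events.

A satisfiable formula is accepted with probability at least $1/200$, and an unsatisfiable formula is never accepted. Repeating the test and fixing the random bits gives polynomial-size circuits for 3SAT. ∎

## D Proof of Theorem 4

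Put $\gamma=(1-\delta)/4$ and fix $(s,a)$. For a string $u$ of length less than $d$, let $P(u)$ be the probability that the successor begins with $u$. When $P(u)>0$, let $p_u$ be the conditional probability that its next bit is $1$. Call $u$ *heavy* if $P(u)\ge\epsilon/(2\Gamma)$.

**The goals.** Designate two actions as "low" and "high". For $0\le j\le n$, define $\psi_{u,j}$ as follows. After the first step, whenever action $a$ is taken in state $s$ and the successor begins with $u$, the goal records the next bit of the successor. It accepts if $n$ bits are recorded by the deadline, and either

- the first action was low and at most $j$ of the bits are ones, or
- the first action was high and more than $j$ of the bits are ones.

The mode stores the first action, two counters, and whether the last state–action pair was $(s,a)$. Each mode needs $O(1)$ rules, so the size is $O(n^2)$.

Let $j^*$ be the least $j$ for which the agent opens with low, or $n$ if there is none. Set $\hat p_u=j^*/n$. The model generates the successor bit by bit with these conditional probabilities. One sample or one likelihood requires $d(n+1)$ queries.

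**Accuracy at heavy prefixes.** By the Markov property, under any policy the recorded bits can be coupled with an initial segment of an independent Bernoulli($p_u$) sequence. Let $X\sim\mathrm{Bin}(n,p_u)$. Opening with low succeeds with probability at most $\Pr[X\le j]$. Opening with high succeeds with probability at most $\Pr[X>j]$. Any other opening fails.

If $u$ is heavy, each bound can be attained to within $\gamma$. After the opening, repeatedly travel to $s$ and take $a$. Given the past, each attempt takes at most $D+1$ steps in expectation, and the expected number of attempts is $n/P(u)$. The expected completion time is at most
$$2+\frac{2n\Gamma(D+1)}{\epsilon}\le\gamma T .$$
By Markov's inequality, the deadline is missed with probability at most $\gamma$. Without a deadline, the recording completes almost surely.

Let $\Delta=\sqrt{n/(4\gamma)}$. Chebyshev's inequality gives $\Pr[|X-np_u|\ge\Delta]\le\gamma$. If $j\ge np_u+\Delta$, the optimal success probability is at least $1-2\gamma$. The agent must then succeed with probability at least $1-2\gamma-\delta=2\gamma$. Opening with high gives at most $\gamma$, so the agent opens with low. In the same way, it opens with high if $j\le np_u-\Delta$. Hence
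$$|\hat p_u-p_u|\le\frac{\Delta+1}{n}\le\frac{\epsilon}{2d}.$$

**Accuracy of the model.** Couple a true successor and a sample from the model bit by bit. If the true successor has a prefix that is not heavy, its own probability is below $\epsilon/(2\Gamma)$. Such successors have total mass at most $\epsilon/2$. The probability that the first disagreement follows a heavy prefix is at most $d\cdot\epsilon/(2d)$. The total variation error is therefore at most $\epsilon$. ∎
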